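\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\operatorname{opt}}

\title{Sharp rank bounds for the AZ algorithm\\ in weighted Fourier least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AZ algorithm of Copp\'e, Huybrechs, Matthysen and Webb adapts a fast least squares solver to a weighted problem by passing the $r$ rows of smallest weight to a system of rank at most $r$. We study how large $r$ must be for $N$ Fourier modes, linearly oversampled equispaced points, a fixed continuous weight and worst-case data. Let $K\le\infty$ be the factor by which the low-rank solve may amplify the data, and let $r_*=\max\{\sqrt N,N/\log K\}$. For a positive weight, no choice of $o(r_*)$ rows does asymptotically better than ignoring the weights. In particular, a truncated SVD with a fixed tolerance gains nothing from $o(N)$ rows. A corresponding lower bound holds for weights with zeros of finite order. The scale $r_*$ is sharp when $K$ is superpolynomial and the weight has at most one zero, of power type. For such weights and consecutive rows, we compute the exact limit of the loss in two critical regimes. For piecewise polynomial weights, a different matrix $Z$ removes the loss with polylogarithmic numerical rank.
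\end{abstract}

\noindent\textbf{AMS subject classifications.} 65F20, 65T40, 47B35

\section{Introduction}

The question studied here comes from the last example in the paper that introduced the AZ algorithm \cite[\S7]{az}. A Fourier series of length $N$ can be fitted to equispaced data with one FFT, but this no longer works once the equations carry weights. The remedy proposed in \cite{az} is to set aside the $r$ rows whose weights fall below a threshold. These rows produce a least squares system of rank at most $r$, which is solved directly, and the FFT does the rest. For $r=0$ the method returns the unweighted fit, and when all rows are set aside it returns the weighted fit. The direct solve costs about $r^2N$ operations, so the value of the method depends on where the transition takes place.

In \cite{az} the transition is examined in one experiment. The general analysis given there, and continued by Herremans and Huybrechs \cite{hh}, bounds the residual in terms of $\|I-AZ^*\|$. We know of no earlier result on how $r$ must grow with $N$.

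We measure the \emph{loss}, that is, the worst-case ratio of the weighted residual to the optimal one. The weight is a fixed continuous function and the oversampling is linear. The answer depends on the factor $K$ by which the direct solve may amplify the data. One has $K=\infty$ for an exact solve and $K\le3/\varepsilon$ for an SVD truncated at $\varepsilon$. The critical number of rows is
\begin{equation}\label{eq:rstar}
 r_*=\max\{\sqrt N,\;N/\log K\}.
\end{equation}
For a positive weight and any $o(r_*)$ rows, the loss has the same limit as for the unweighted fit (Theorem~\ref{thm:lower}). The theorem also gives a lower bound for weights with zeros of finite order. Conversely, suppose that $K$ is superpolynomial and the weight has at most one zero, of power type, which the grid approaches at most polynomially fast. With $r$ consecutive rows around that point, the loss tends to $1$ when $r/r_*\to\infty$. When $r$ is of order $r_*$ we find its exact limit, both for $K=\infty$ and for $\log N\ll\log K\ll\sqrt N$ (Theorem~\ref{thm:limit}).

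The limit is a quantity from prediction theory: the angle between past and future of Helson and Szeg\H{o} \cite{hsz}, with a gap as in Helson and Sarason \cite{hsa}. It appears because $r$ consecutive zeros act on the lowest coefficients of a polynomial like a singular inner factor. To prove this we combine Gr\"unbaum's commuting tridiagonal matrix \cite{gr} with the method by which Borodin and Olshanski obtain the discrete Laguerre kernel \cite{bo}. The lower bound uses an idea of Hal\'asz \cite{ha}. The parameter $r^2/N$ also governs the growth of polynomials bounded at equispaced points \cite{cr}.

In \S\ref{s:az} we recall the algorithm and describe the loss by duality. The lower bound is proved in \S\ref{s:lower} and its sharpness in \S\ref{s:sharp}. Examples follow in \S\ref{s:ex}, including the weight used in \cite{az}. In \S\ref{s:newz} we show that another choice of $Z$ avoids the lower bound, and \S\ref{s:end} lists what remains open.

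\section{The weighted AZ algorithm}\label{s:az}

We write $z=\ee^{\ii\theta}$, $|\theta|\le\pi$, for points of the unit circle and $m$ for normalized arc length. The grid is $\Gamma=\{z:z^M=\sigma\}$ with $|\sigma|=1$, and $m_\Gamma$ is its normalized counting measure. Data are functions on $\Gamma$, with
\[
 \langle f,g\rangle=\int f\bar g\,dm_\Gamma,\qquad
 \langle f,g\rangle_w=\int f\bar g\,w\,dm_\Gamma
\]
and norms $\|\cdot\|$ and $\|\cdot\|_w$. After a modulation the Fourier modes are $1,z,\dots,z^{N-1}$, and $\PP$ is their span. The map $A$ from coefficients in $\C^N$ to values on $\Gamma$ is an isometry, and $\Pi=AA^*$ is the orthogonal projection onto $\PP$. On polynomials of degree less than $M$, the norm $\|\cdot\|$ equals that of the Hardy space $H^2$. We use standard facts about Hardy spaces from \cite{ga}.

The following assumptions hold throughout. Limits are taken as $N\to\infty$ with $N/M\to\gamma\in(0,1)$, and dependence on $N$ is usually suppressed. The weight $w\ge0$ is a fixed continuous function that does not vanish on $\Gamma$. It has at most finitely many zeros, near each of which it is bounded below by a power of the distance. The rows of the system are scaled by $W=\operatorname{diag}(\sqrt w)$. We normalize $w\le1$, which does not affect ratios of residuals, and put
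\[
 \opt(b)=\min_{p\in\PP}\|b-p\|_w .
\]
The positive constants $c$ and $C$ do not depend on $N$.

Let $S\subset\Gamma$ have $r$ points and let $\one_S$ denote multiplication by its indicator. Algorithm~\ref{alg} is the AZ algorithm for the matrix $WA$ with $Z^*=A^*(I-\one_S)W^{-1}$. In \cite[\S7]{az} the set $S$ consists of the points of smallest weight. We allow any set.

\begin{algorithm}[h]
\caption{The weighted AZ algorithm of \cite{az}, with row set $S$}\label{alg}
\begin{algorithmic}[1]
\State Solve $W\Pi\one_SA\,x_1=W\big(b-\Pi(I-\one_S)b\big)$ in the least squares sense
\State $x_2\gets A^*(I-\one_S)(b-Ax_1)$
\State $x\gets x_1+x_2$
\end{algorithmic}
\end{algorithm}

The matrix in step 1 has rank $\min\{r,N\}$. If $w$ is positive, its numerical rank is also of order $r$. Indeed, $A^*\one_SA$ has trace $rN/M$ and at most $r$ nonzero eigenvalues, all at most $1$. Hence at least $rN/(2M)$ of them exceed $N/(2M)$.

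\subsection{The loss}

Whichever vector $x_1$ is returned by step 1, substitution gives
\begin{equation}\label{eq:output}
 Ax=\Pi(b+y),\qquad y=\one_S(Ax_1-b),
\end{equation}
and the residual of step 1 equals $W(b-Ax)$, as in \cite[Lemma 2.1]{az}. So the algorithm alters the data on $S$ and then fits them without weights. For $2\le K\le\infty$, call $y$ \emph{admissible} if it is supported on $S$ and $\|y\|\le K\|b\|$. We define the loss as
\[
 \mu(S,K)=\sup_{b\notin\PP}\ \min_{y\text{ admissible}}\frac{\|b-\Pi(b+y)\|_w}{\opt(b)} .
\]
It is at least $1$ and is nonincreasing in $S$ and $K$. The loss of the unweighted fit is $\mu(\emptyset,\infty)$.

\begin{lemma}[Solvers for step 1]\label{lem:solvers}
If step 1 is solved exactly, then $\sup_{b\notin\PP}\|b-Ax\|_w/\opt(b)=\mu(S,\infty)$. If it is solved by an SVD truncated at $\varepsilon\le1/16$, then $y$ in \eqref{eq:output} is admissible for $K=3/\varepsilon$, and
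\[
 \|b-Ax\|_w\le\mu(S,\varepsilon^{-1/4})\opt(b)+4\varepsilon^{1/4}\|b\| .
\]
\end{lemma}

\begin{proof}
The first claim holds because $\Pi\one_S\Pi$ and $\Pi\one_S$ have the same range. The right-hand side of step 1 has norm at most $2\|b\|$. The truncated SVD therefore gives $\|x_1\|\le2\|b\|/\varepsilon$, so that $\|y\|\le3\|b\|/\varepsilon$.

Now let $y'$ be the best admissible vector for $K=\varepsilon^{-1/4}$. Put $f=\one_Sb+y'$ and $B=\one_SA$, so that $\|f\|\le2\varepsilon^{-1/4}\|b\|$. Truncating the SVD of $B$ at $\sqrt\varepsilon$ gives a vector $v$ with $\|v\|\le\|f\|/\sqrt\varepsilon$ and $\|B^*(Bv-f)\|\le\sqrt\varepsilon\|f\|$. The choice $x_1=v$ would give $Ax=\Pi(b+y')+AB^*(Bv-f)$. By \cite[Lemma 3.3]{az}, the residual of the truncated SVD exceeds that of any vector $v$ by at most $\varepsilon\|v\|$. The total is at most $\|b-\Pi(b+y')\|_w+2\sqrt\varepsilon\|f\|$.
\end{proof}

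\begin{lemma}[Duality]\label{lem:dual}
\textup{(a)} If $y$ is admissible, $t\perp\PP$ and $q\in\PP$, then, with $\infty\cdot0=0$,
\[
 \|b-\Pi(b+y)\|_w\,\|t-q\|_{1/w}\ge|\langle b,t\rangle|-K\|b\|\,\|\one_Sq\| .
\]
\textup{(b)} There are $t\perp\PP$ and $q\in\PP$ with
\[
 \|t\|_{1/w}\ge\mu(S,K),\qquad\|t-q\|_{1/w}\le1,\qquad\|\one_Sq\|\le1/K .
\]
\end{lemma}

\begin{proof}
Both parts rest on the identity $\langle b-\Pi(b+y),t-q\rangle=\langle b,t\rangle+\langle y,q\rangle$. Part (a) follows by Cauchy--Schwarz. The minimax theorem, or duality for the distance to a subspace if $K=\infty$, gives
\[
 \min_y\|b-\Pi(b+y)\|_w=\max_{\|t-q\|_{1/w}\le1}\big(\operatorname{Re}\langle b,t\rangle-K\|b\|\,\|\one_Sq\|\big).
\]
The value is nonnegative and $\|t\|\le\|t-q\|\le1$. So a maximizer has $\|\one_Sq\|\le1/K$. The value is at most $|\langle b,t\rangle|\le\opt(b)\|t\|_{1/w}$. Part (b) follows by taking the supremum over $b$, since the pairs $(t,q)$ in question form a compact set.
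\end{proof}

We use part (b) in the following form. If $\mu(S,K)\ge1+c$, then $\|q\|_{1/w}\ge c$. After rescaling we obtain $q\in\PP$ and $t\perp\PP$ with
\begin{equation}\label{eq:pair}
 \|q\|_{1/w}=\|t\|_{1/w}=1,\qquad\|\one_Sq\|\le\frac CK,\qquad
 \mu(S,K)\le\big(1-|\langle q,t\rangle_{1/w}|^2\big)^{-1/2}.
\end{equation}

\subsection{The limit function}

For $0\le a<\infty$, let $\Theta_a(z)=\exp\big(-a\frac{1+z}{1-z}\big)$ be the singular inner function with mass $a$ at $1$, and let $\Theta_\infty=0$. Define
\begin{equation}\label{eq:rho}
 \rho_w(a)=\sup\Big\{\Big|\int\frac{\Theta_aF}{w}\,dm\Big|:\ F\in H^1,\ F(0)=0,\ \int\frac{|F|}w\,dm\le1\Big\}
\end{equation}
and
\[
 \mu_w(a)=(1-\rho_w(a)^2)^{-1/2}\in[1,\infty].
\]
These functions are nonincreasing. They are lower semicontinuous on $[0,\infty)$, because $\rho_w$ is a supremum of continuous functions of $a$. Let $h$ be the outer function with $|h|^2=w$. The functions $F$ in \eqref{eq:rho} are exactly the products $zh^2u_1u_2$ with $u_1,u_2$ in the unit ball of $H^2$. By duality,
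\begin{equation}\label{eq:nehari}
 \rho_w(a)=\operatorname{dist}_{L^\infty}\big(\Theta_ah/\bar h,\,H^\infty\big).
\end{equation}

\section{A lower bound for arbitrary rows}\label{s:lower}

To bound the loss from below it suffices to construct one polynomial that is small on $S$.

\begin{lemma}\label{lem:mult}
Let $0\le a<\infty$. Suppose there are polynomials $Q=Q_N$ such that $N-\deg Q\to\infty$, $Q\to\Theta_a$ in $H^2$ and $K\|\one_SQ\|\to0$. Then $\liminf\mu(S,K)\ge\mu_w(a)$.
\end{lemma}

\begin{proof}
Choose a nonzero polynomial $P$, with all its zeros on the circle, such that $P/w$ extends continuously to the circle. Fix nonzero polynomial multiples $q_0,s_0$ of $P$ and a scalar $\lambda$. Put
\[
 t=\overline{zs_0},\qquad b=t/w,\qquad q=\lambda q_0Q .
\]
For large $N$ we have $t\perp\PP$ and $q\in\PP$. Hence $\opt(b)=\|t\|_{1/w}$ and $\langle b,t\rangle=\|t\|_{1/w}^2$. Moreover $\|b\|$ is bounded and $K\|\one_Sq\|\to0$.

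For each $\eta>0$, the polynomial $Q$ is eventually within $\eta$ of a fixed Taylor polynomial of $\Theta_a$ in the norm $\|\cdot\|$. Since $q_0/\sqrt w$ and $s_0/\sqrt w$ are continuous, convergence of Riemann sums gives $\|t-q\|_{1/w}\to\|t-\lambda q_0\Theta_a\|_*$. Here $\|\cdot\|_*$ is the norm of $L^2(dm/w)$. Apply Lemma~\ref{lem:dual}(a) and choose the best $\lambda$. This gives $\liminf\mu(S,K)\ge(1-\rho^2)^{-1/2}$ with
\[
 \rho=\frac1{\|q_0\|_*\|s_0\|_*}\Big|\int\frac{\Theta_azq_0s_0}{w}\,dm\Big| .
\]
The function $P/h$ is bounded and outer, so its polynomial multiples are dense in $H^2$. Thus $q_0/h$ and $s_0/h$ can approximate any $u_1,u_2\in H^2$, and the supremum of $\rho$ is $\rho_w(a)$.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $f$ be analytic with $|f|\le1$ in the unit disk. Let $L\ge1$ and $\lambda=\ee^{-2L/N}$, and let $Q$ consist of the Taylor terms of $f(\lambda z)$ of degree less than $N/2$. Then $\|Q\|\le1$ and $\|Q-f(\lambda\,\cdot)\|\le2\ee^{-L}$.
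\end{lemma}

\begin{proof}
The Taylor coefficients of $f$ have $\ell^2$ norm at most $1$. Split the tail into blocks of $M$ consecutive terms. Block $j\ge0$ has norm at most $\lambda^{N/2+jM}\le\ee^{-L-2j}$ on $\Gamma$.
\end{proof}

For upper bounds we show that $\PP$ and $\PP^\perp$ interact only at the two ends of the frequency band. Given $q\in\PP$ and $t\perp\PP$, write $t=\overline{zs}$ with $\deg s<M-N$. Define polynomials by their values on the circle:
\begin{equation}\label{eq:F}
 q^\sharp=z^{N-1}\bar q,\qquad s^\sharp=\bar\sigma z^{M-N-1}\bar s,\qquad
 F=zqs,\qquad F^\sharp=zq^\sharp s^\sharp=\bar\sigma z^M\bar F .
\end{equation}
Then $\langle q,t\rangle_{1/w}=\int F/w\,dm_\Gamma$, and $F^\sharp=\bar F$ on $\Gamma$.

\begin{lemma}[The two ends of the band]\label{lem:ends}
Let $\|q\|_{1/w}=\|t\|_{1/w}=1$ and $0\le a\le\infty$. Suppose that all weak limit points of $q$ and $q^\sharp$ in $H^2$ lie in $\Theta_aH^2$. Then, along a subsequence, the measures $F\,dm_\Gamma$ converge weakly to $G\,dm$, where $G/w$ is integrable and
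\[
 \Big|\int\frac Gw\,dm\Big|\le\rho_w(a),\qquad\Big|\int\frac Gw\,dm\Big|<1 .
\]
\end{lemma}

\begin{proof}
The polynomials $q,q^\sharp,s,s^\sharp$ lie in the unit ball of $H^2$. Pass to weak limits $q_1,q_2,s_1,s_2$ and put $F_j=zq_js_j$. The polynomials $F$ and $F^\sharp$ contain only the powers $z,\dots,z^{M-1}$. Hence $\int F\,dm_\Gamma=0$, and for fixed $k\ge1$ and large $N$ the numbers $\int Fz^{-k}dm_\Gamma$ and $\overline{\int Fz^kdm_\Gamma}$ are the $k$th Taylor coefficients of $F$ and $F^\sharp$. These converge to the $k$th coefficients of $F_1$ and $F_2$. As $\int|F|\,dm_\Gamma\le1$, weak convergence holds with $G=F_1+\overline{F_2}$.

For continuous $\varphi_1,\varphi_2$ put $\varphi=\varphi_1+z^{N-1}\overline{\varphi_2}$. Since $N\to\infty$ and $M-N\to\infty$, uniform approximation by trigonometric polynomials shows that
\[
 \langle q,\varphi\rangle\to\int(q_1\overline{\varphi_1}+\overline{q_2}\varphi_2)\,dm,\qquad
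 \|\varphi\|_w^2\to\int(|\varphi_1|^2+|\varphi_2|^2)\,w\,dm .
\]
From $|\langle q,\varphi\rangle|\le\|\varphi\|_w$ we conclude that $\int(|q_1|^2+|q_2|^2)/w\,dm\le1$. The same holds for $s_1,s_2$. Therefore $\int(|F_1|+|F_2|)/w\,dm\le1$. Both $F_j$ are divisible by $z\Theta_a$, so the first inequality follows from \eqref{eq:rho}.

If $|\int G/w\,dm|=1$, then each $F_j$ has constant argument where it is nonzero. As $\int F_j\,dm=0$, this forces $F_1=F_2=0$, a contradiction.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $S\subset\Gamma$ be arbitrary sets of $r=o(r_*)$ points, with $r_*$ as in \eqref{eq:rstar}. Then
\[
 \liminf\mu(S,K)\ge\mu_w(0).
\]
If $w$ is positive, then $\lim\mu(S,K)=\lim\mu(\emptyset,\infty)=\mu_w(0)$, and this number exceeds $1$ unless $w$ is constant.
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:solvers}, the theorem applies to the truncated SVD whenever $r=o(N/\log(1/\varepsilon))$. The randomized SVD of \cite[\S3]{az} multiplies the bound on $\|x_1\|$ by the norm of a Gaussian matrix, which is $O(\sqrt N)$ with high probability. For that solver the condition becomes $r=o(N/\log(N/\varepsilon))$. At these ranks the operation count $r^2N$ is cubic in $N$, up to logarithms. The data in the proof of Lemma~\ref{lem:mult} satisfy $\opt(b)\ge c\|b\|$, so the effect is not caused by residuals near the truncation level.
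\end{remark}

\begin{proof}
We construct $Q$ for Lemma~\ref{lem:mult} with $a=0$. If $\|Q\|\le1$ and $Q(0)\to1$, then $Q\to1$ in $H^2$. For $r=0$ take $Q=1$. Otherwise, by passing to subsequences, we may assume that $r^2=o(N)$ or $r\log K=o(N)$.

In the first case we follow Hal\'asz and multiply $r$ polynomials of degree about $N/(2r)$, one for each zero. For $n\ge2$ let
\begin{equation}\label{eq:dir}
 \Delta_n(z)=\frac{1+z+\dots+z^{n-1}}n,\qquad
 |\Delta_n(\ee^{\ii\theta})|\le\min\Big\{1,\frac\pi{n|\theta|}\Big\}.
\end{equation}
By the Fej\'er--Riesz theorem there is an outer polynomial $g_n$ of degree less than $n$ with $g_n(0)>0$ and $|g_n|^2=1-|\Delta_n|^2$ on the circle. Then $g_n(1)=0$ and $|g_n|\le1$. We have $|g_n|^2\ge c\,n^2\theta^2$ for $|\theta|\le2\pi/n$, and $|g_n|^2\ge1-\pi^2/(n\theta)^2$ elsewhere. Thus $\log g_n(0)=\int\log|g_n|\,dm\ge-C/n$. Take $n=\lfloor N/(2r)\rfloor$ and $Q(z)=\prod_{\zeta\in S}g_n(\bar\zeta z)$. This polynomial vanishes on $S$, is bounded by $1$ and has degree at most $N/2$. Also $Q(0)\ge\ee^{-Cr/n}\to1$.

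In the second case choose $L$ with $L-\log K\to\infty$ and $rL=o(N)$. Apply Lemma~\ref{lem:trunc} to the Blaschke product
\[
 f(z)=\prod_{\zeta\in S}\frac{\lambda-\bar\zeta z}{1-\lambda\bar\zeta z},\qquad\lambda=\ee^{-2L/N}.
\]
Since $f(\lambda\zeta)=0$ for $\zeta\in S$, we get $K\|\one_SQ\|\le2K\ee^{-L}\to0$. Also $Q(0)=\lambda^r\to1$. This proves the lower bound.

Now let $w$ be positive. Consider a subsequence on which $\mu(\emptyset,\infty)$ has a limit greater than $1$, and apply Lemma~\ref{lem:ends} with $a=0$ to the pair \eqref{eq:pair}. As $1/w$ is continuous, $\langle q,t\rangle_{1/w}\to\int G/w\,dm$. Hence $\limsup\mu(\emptyset,\infty)\le\mu_w(0)$, and both limits follow from $\mu(S,K)\le\mu(\emptyset,\infty)$. Finally, if $\rho_w(0)=0$, then multiples of $F=z^k$ in \eqref{eq:rho} show that $1/w$ is constant.
\end{proof}

\section{The loss at the critical rank}\label{s:sharp}

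In this section $S$ consists of the $r$ grid points nearest to $1$, and
\begin{equation}\label{eq:class}
 w=|1-z|^{2\alpha}v,\qquad\alpha\ge0,\quad v\text{ continuous and positive},\qquad\min_\Gamma w\ge N^{-C}.
\end{equation}
If $w$ is even and increasing in $|\theta|$, these are the rows of smallest weight. The points of $S$ have $|\theta|\le\pi r/M$, and all other grid points have $|\theta|\ge\pi r/M$.

\subsection{Polynomials with consecutive zeros}

\begin{proposition}[Consecutive zeros become a singular inner factor]\label{prop:inner}
Suppose that
\begin{equation}\label{eq:aexact}
 \frac{\pi r^2}{4M}\cot\frac{\pi N}{2M}\to a\in(0,\infty).
\end{equation}
Then the orthogonal projection of $H^2$ onto $\PP_S=\{q\in\PP:q|_S=0\}$ converges strongly to the orthogonal projection onto $\Theta_aH^2$.
\end{proposition}

\begin{proof}
Let $\omega=\pi/M$. Rotations by angles of size $O(\omega)$ converge strongly to the identity, so we may assume that $S$ is symmetric about $1$. We identify $\PP_S$ as a spectral subspace of the matrix of \cite{gr} and then pass to the limit.

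On functions on $\Gamma$, let $Y$ be multiplication by $\cos\theta$ and let
\[
 (Xf)(\theta)=\tfrac12\ee^{\ii\omega(1-N)}f(\theta+2\omega)+\tfrac12\ee^{-\ii\omega(1-N)}f(\theta-2\omega).
\]
Thus $Xz^k=\cos(\omega(2k+1-N))z^k$. With $x_0=\cos\omega\cos\omega N$ and $y_0=\cos\omega\cos\omega r$, define the Hermitian operator
\[
 J=-\frac{(X-x_0)(Y-y_0)+(Y-y_0)(X-x_0)}{2\omega\sin\omega N}.
\]
In the Fourier basis, $Jz^k=-b_kz^{k-1}+c_kz^k-b_{k+1}z^{k+1}$, where
\begin{equation}\label{eq:bc}
 b_k=\frac{\cos\omega\,\sin\omega k\,\sin\omega(N-k)}{\omega\sin\omega N},\qquad
 c_k=\frac{y_0\big(\cos\omega(2k+1-N)-x_0\big)}{\omega\sin\omega N}.
\end{equation}
Since $b_0=b_N=0$, the operator $J$ commutes with $\Pi$. In the basis of point masses $J$ is cyclically tridiagonal. Its diagonal entry at $\theta$, and the modulus of the entry joining two neighbors with midpoint $\theta$, are respectively
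\begin{equation}\label{eq:space}
 \frac{x_0(\cos\theta-y_0)}{\omega\sin\omega N}\qquad\text{and}\qquad
 \frac{\cos\omega\,|\cos\theta-\cos\omega r|}{2\omega\sin\omega N}.
\end{equation}
The second expression vanishes at $\theta=\pm\omega r$, so $J$ also commutes with $\one_S$. For large $N$ we have $r\le N$. Then $\Pi$ maps the functions supported on $S$ bijectively onto $V=\PP\ominus\PP_S$. So $V$ is invariant under $J$, and $J|_V$ has the same eigenvalues as the block of $J$ on $S$.

We compute the largest of these eigenvalues, $\tau$. Put $\beta=\omega r^2/(4\sin\omega N)$, which is bounded, and $g(\theta)=1-\theta^2/(\omega r)^2$. As $r\to\infty$ and $\omega r\to0$, the two expressions in \eqref{eq:space} equal $2\beta g(\theta)\cos\omega N+o(1)$ and $\beta g(\theta)+o(1)$, uniformly for $|\theta|\le\omega r$. Gershgorin's theorem gives $\tau\le2\beta(1+\cos\omega N)+o(1)$. The principal submatrix on the central $\lfloor\sqrt r\rfloor$ points is within $o(1)$ in norm of a tridiagonal Toeplitz matrix, and this gives the matching lower bound. Therefore
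\[
 \tau=\tfrac12\omega r^2\cot(\omega N/2)+o(1)\to2a .
\]

Next, $b_k>0$ for $0<k<N$. By Sturm's oscillation theorem, $J|_\PP$ has simple eigenvalues, and a real eigenvector for the $j$th smallest has $j-1$ sign changes. The coefficients of an element of $V$ have the form $T(k)=\sum_{\theta\in S}u_\theta\ee^{-\ii k\theta}$. If they are real, we may replace $T$ by its real part, because $S$ is symmetric. Up to a unimodular factor, $T(k)$ is a polynomial of degree less than $r$ in $\ee^{-2\ii\omega k}$. If it is nonzero, it has at most $r-1$ real zeros in $[0,M)$. The $r$ eigenvectors that span $V$ thus have at most $r-1$ sign changes, and they belong to the $r$ smallest eigenvalues. Hence $\PP_S$ is the spectral subspace of $J|_\PP$ for $(\tau,\infty)$.

Extend $J|_\PP$ by zero to $H^2$. For fixed $k$, \eqref{eq:bc} gives $b_k\to k$ and $c_k\to2k+1$. The limit is the Jacobi matrix $\Lambda$ of the Laguerre polynomials $L_k$. It is essentially self-adjoint on the polynomials and has no eigenvalues. Convergence on a core implies strong resolvent convergence, and hence strong convergence of the spectral projections for fixed half-lines \cite[Thms.~VIII.24 and VIII.25]{rs}. By monotonicity in the endpoint, the projections onto $\PP_S$ converge strongly to $\one_{(2a,\infty)}(\Lambda)$.

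Finally, the generating function of the $L_k$ shows that $\Lambda$ is diagonalized by the unitary map
\[
 L^2(0,\infty)\ni f\mapsto\sum_{k\ge0}z^k\int_0^\infty f(u)L_k(u)\ee^{-u/2}du=\frac1{1-z}\int_0^\infty f(u)\Theta_{u/2}(z)\,du .
\]
It turns translation by $2a$ into multiplication by $\Theta_a$, so it maps $L^2(2a,\infty)$ onto $\Theta_aH^2$.
\end{proof}

\subsection{Polynomials that are small on an arc}

\begin{lemma}\label{lem:small}
Fix $0<\eta<1$ and let $I$ be the arc $|\theta|\le(1-\eta)\pi r/M$. For $q\in\PP$ and large $N$,
\[
 \max_I|q|\le\sqrt M\big(\|\one_Sq\|+\ee^{1-c\eta r}\|q\|\big).
\]
\end{lemma}

\begin{proof}
Let $\xi\in I$, $n=\lceil\ee M/(\eta r)\rceil$ and $k=\lfloor(M-N)/n\rfloor\ge c\eta r-1$. The polynomial $p(z)=q(z)\Delta_n(\bar\xi z)^k$ has degree less than $M$, so $|q(\xi)|=|p(\xi)|\le\sqrt M\|p\|$. By \eqref{eq:dir}, $|\Delta_n(\bar\xi z)|$ is at most $1$ on $S$ and at most $1/\ee$ on $\Gamma\setminus S$.
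\end{proof}

For an arc $I$ centered at $1$ and $L>0$, let
\[
 E_{I,L}(z)=\exp\Big(-L\int_I\frac{\xi+z}{\xi-z}\,dm(\xi)\Big).
\]
This is the outer function with modulus $\ee^{-L}$ on $I$ and $1$ elsewhere on the circle. If $I$ shrinks to $1$ and $Lm(I)\to a$, it converges to $\Theta_a$ locally uniformly in the disk. If $Lm(I)\to\infty$, it converges to $0$. For $q\in\PP$ with $\|q\|\le1$ and $|q|\le\ee^{-L}$ on $I$, we have
\begin{equation}\label{eq:factor}
 \|q/E_{I,L}\|_{H^2}\le\sqrt2,\qquad\|q^\sharp/E_{I,L}\|_{H^2}\le\sqrt2 .
\end{equation}

The next lemma allows us to test the weak convergence in Lemma~\ref{lem:ends} against the unbounded function $1/w$.

\begin{lemma}[No contribution from the zero of the weight]\label{lem:tight}
Assume \eqref{eq:class}, and let $q,t,F,G$ be as in Lemma~\ref{lem:ends}, along the subsequence given there. Suppose that $|q|\le\ee^{-L}$ on an arc $I$ centered at $1$, where
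\[
 L/\log N\to\infty,\qquad Lm(I)\ge c,\qquad m(I)\ge cN^{-1/2}.
\]
Then $\langle q,t\rangle_{1/w}\to\int G/w\,dm$.
\end{lemma}

\begin{proof}
Let $0\le\chi\le1$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\chi_\delta(\theta)=\chi(\theta/\delta)$ for dyadic $\delta$. The function $(1-\chi_{\delta_0})/w$ is continuous. So it suffices to show that $\limsup_N|\int\chi_{\delta_0}F/w\,dm_\Gamma|$ tends to $0$ with $\delta_0$. Since $\int|F|/w\,dm_\Gamma\le1$ and $v$ is continuous at $1$, we may replace $w$ by $|1-z|^{2\alpha}$ in this integral.

Let $\delta_1\le\delta_0$ be the largest dyadic number with $[-2\delta_1,2\delta_1]\subset I$, and write
\[
 \chi_{\delta_0}=\chi_{\delta_1}+\sum_{\delta_1\le\delta<\delta_0}(\chi_{2\delta}-\chi_\delta).
\]
The first term contributes at most $C\|\one_Iq\|_{1/w}\le\ee^{-L}N^C\to0$. Each $\delta$ in the sum satisfies $I\subset[-4\delta,4\delta]$, and hence $M\delta^2\ge c$. Put $\psi=\delta^{2\alpha}|1-z|^{-2\alpha}(\chi_{2\delta}-\chi_\delta)$. This function is supported in $|\theta|\le4\delta$ and satisfies $|\psi^{(j)}|\le C_j\delta^{-j}$. Fix an integer $k>2\alpha$. We claim that
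\begin{equation}\label{eq:piece}
 \Big|\int F\psi\,dm_\Gamma\Big|\le C\delta^k .
\end{equation}
The sum then contributes at most $C\delta_0^{k-2\alpha}$, which proves the lemma.

By the aliasing formula, $\int F\psi\,dm_\Gamma=\sum_{l\in\mathbb Z}\sigma^l\int F\psi z^{-lM}dm$. The coefficients of $F$ have modulus at most $1$. The terms with $l\ne0,1$ therefore total at most
\[
 \sum_{|n|>M}|\hat\psi(n)|\le C(M\delta)^{-k}\le C\delta^k .
\]
The term $l=1$ is the conjugate of $\int F^\sharp\psi\,dm$. It is estimated in the same way as the term $l=0$, to which we turn.

Let $z=\ee^{\ii\theta-u}$ with $|\theta|\le4\delta$ and $0<u\le\delta$. The Poisson kernel of $z$ is at least $cu/\delta^2$ on $I$, so $|E_{I,L}(z)|\le\ee^{-cu/\delta^2}$. By \eqref{eq:factor} and the pointwise bound in $H^2$,
\[
 |F(\ee^{\ii\theta-u})|\le Cu^{-1}\ee^{-cu/\delta^2}.
\]
Define
\[
 \Phi(u)=\int_{-\pi}^\pi F(\ee^{\ii\theta-u})\sum_{j=0}^k\psi^{(j)}(\theta)\frac{(\ii u)^j}{j!}\,d\theta .
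\]
We have $\partial_uF=\ii\partial_\theta F$, and an integration by parts gives
\[
 \Phi'(u)=-\ii\frac{(\ii u)^k}{k!}\int_{-\pi}^\pi F(\ee^{\ii\theta-u})\psi^{(k+1)}(\theta)\,d\theta .
\]
Consequently
\[
 |\Phi(0)|\le|\Phi(\delta)|+\int_0^\delta|\Phi'(u)|\,du
 \le C\ee^{-c/\delta}+C\delta^{-k}\int_0^\infty u^{k-1}\ee^{-cu/\delta^2}du\le C\delta^k .
\]
As $\Phi(0)=2\pi\int F\psi\,dm$, this proves \eqref{eq:piece}.
\end{proof}

\subsection{The limit of the loss}

\begin{theorem}[Limit of the loss]\label{thm:limit}
Assume \eqref{eq:class} and let $S$ consist of the $r$ grid points nearest to $1$. Then $\mu(S,K)\to\mu_w(a)<\infty$ in each of the following cases.
\begin{enumerate}
\item[(i)] $K=\infty$ and $\dfrac{\pi r^2}{4M}\cot\dfrac{\pi N}{2M}\to a\in(0,\infty)$.
\item[(ii)] $\log K/\log N\to\infty$, $\log K=o(\sqrt N)$ and $\dfrac{r\log K}M\to a\in(0,\infty)$.
\item[(iii)] $\log K/\log N\to\infty$, with $K=\infty$ allowed, and $r/r_*\to\infty$. Here $a=\infty$ and the limit is $1$.
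\end{enumerate}
\end{theorem}

\begin{remark}
The weight enters only through the function $\mu_w$. The rank, the oversampling and the regularization enter only through the number $a$. Case (iii) shows that the hypothesis $r=o(r_*)$ in Theorem~\ref{thm:lower} has the right scale.
\end{remark}

\begin{proof}
We first prove $\liminf\mu(S,K)\ge\mu_w(a)$, which is trivial in case (iii). In case (i), apply Proposition~\ref{prop:inner} with $N-\lfloor\sqrt N\rfloor$ in place of $N$. The projections $Q$ of $\Theta_a$ then satisfy the hypotheses of Lemma~\ref{lem:mult}.

In case (ii) we have $r=o(M)$ and $\log K=o(r)$. Fix $\eta>0$ and let $I'$ be the arc $|\theta|\le(1+\eta)\pi r/M$. Apply Lemma~\ref{lem:trunc} to $f=E_{I',(1+\eta)\log K}$ with $L=2\log K$. Since $1-\lambda=o(r/M)$, the harmonic measure of $I'$ at $\lambda\zeta$ tends to $1$, uniformly in $\zeta\in S$. Hence $K\|\one_SQ\|\le K^{-\eta/2}+2/K$ for large $N$. The coefficients of $Q$ converge to those of $\Theta_{a'}$, where $a'=(1+\eta)^2a$. As $\|Q\|\le1=\|\Theta_{a'}\|_{H^2}$, the convergence holds in $H^2$. Now use Lemma~\ref{lem:mult}, let $\eta\to0$, and recall that $\mu_w$ is lower semicontinuous.

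For the upper bound, pass to a subsequence on which $\mu(S,K)$ tends to its upper limit. We may assume that this limit exceeds $1$, and we take $q,t$ from \eqref{eq:pair}. Fix $0<\eta<1$. By Lemma~\ref{lem:small}, $|q|\le\ee^{-L}$ on an arc $I$ with
\[
 m(I)=(1-\eta)r/M,\qquad L=\min\{\log K,c\eta r\}-C\log N .
\]
In all three cases $r\ge c\sqrt N$, and $I$ and $L$ satisfy the hypotheses of Lemma~\ref{lem:tight}.

We check that the weak limit points of $q$ and $q^\sharp$ lie in $\Theta_aH^2$. In case (i) both polynomials vanish on $S$, and Proposition~\ref{prop:inner} applies. In case (ii), $Lm(I)\to(1-\eta)a$. By \eqref{eq:factor} the limit points lie in $\Theta_{(1-\eta)a}H^2$ for every $\eta$, and hence in $\Theta_aH^2$. In case (iii), $Lm(I)\to\infty$, and \eqref{eq:factor} shows that they are zero.

By Lemmas~\ref{lem:ends} and~\ref{lem:tight}, a subsequence of $|\langle q,t\rangle_{1/w}|$ converges to a number that is at most $\rho_w(a)$ and less than $1$. By \eqref{eq:pair}, $\limsup\mu(S,K)$ is finite and at most $\mu_w(a)$.
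\end{proof}

\section{Examples of weights}\label{s:ex}

We omit the normalization $w\le1$ in this section.

\subsection{Positive weights}

Let $w=|1+\lambda z|^{-2}$ with $0<\lambda<1$. The function $\Theta_ah/\bar h=\Theta_a\,(z+\lambda)/(z(1+\lambda z))$ differs from $\lambda\ee^{-a}/z$ by an element of $H^\infty$. By \eqref{eq:nehari},
\[
 \mu_w(a)=(1-\lambda^2\ee^{-2a})^{-1/2}.
\]

In general, let $\kappa=(\max w/\min w)^{1/2}$ be the ratio of the extreme row scalings. Wielandt's inequality \cite{hj} gives $|\langle q,t\rangle_{1/w}|\le(\kappa^2-1)/(\kappa^2+1)$ in \eqref{eq:pair}. So the loss never exceeds $(\kappa+\kappa^{-1})/2$. The lower bound of Theorem~\ref{thm:lower} can be arbitrarily close to this value.

\begin{proposition}
The supremum of $\mu_w(0)$ over continuous weights with $\kappa^{-2}\le w\le1$ is $(\kappa+\kappa^{-1})/2$.
\end{proposition}

\begin{proof}
Let $F=z/(1+\lambda z^2)$ and let $\lambda\uparrow1$. Then $\int|F|\,dm\to\infty$, while $\int|\operatorname{Im}F|\,dm$ stays bounded. Moreover $\operatorname{Re}F$ has the sign of $\cos\theta$, and $F(-z)=-F(z)$. For the step weight equal to $\kappa^{-2}$ where $\cos\theta>0$ and to $1$ elsewhere, it follows that
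\[
 \Big|\int\frac Fw\,dm\Big|\Big/\int\frac{|F|}w\,dm\to\frac{\kappa^2-1}{\kappa^2+1}.
\]
Fix $\lambda$ close to $1$ and approximate the step weight almost everywhere by continuous weights with the same bounds.
\end{proof}

A loss already occurs for the first omitted Fourier mode, $b=\bar z$. Let $w$ be positive and $r=o(r_*)$. Approximate $w\bar z$ uniformly by a trigonometric polynomial $t-q_0$, where $t$ contains the negative frequencies. Apply Lemma~\ref{lem:dual}(a) with $q=q_0Q$, where $Q$ comes from the proof of Theorem~\ref{thm:lower}. It shows that the squared residual has lower limit at least $\int w\,dm$. By Szeg\H{o}'s theorem, $\limsup\opt(b)^2\le\exp\int\log w\,dm$. So for this right-hand side the squared ratio of residuals is asymptotically at least the arithmetic mean of $w$ divided by its geometric mean.

\subsection{Weights that vanish like a power}

\begin{proposition}
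If $w$ satisfies \eqref{eq:class}, then $\mu_w(0)\ge1/|\cos\pi\alpha|$.
\end{proposition}

\begin{proof}
Take $F=z(1-z)^{2\alpha-1+\eta}$ with $\eta\downarrow0$. After normalization, the measure $|F|/w\,dm$ concentrates at $1$, with half of its mass on each side in the limit. The argument of $F$ tends to $\mp\frac\pi2(2\alpha-1+\eta)$ as $\theta\to0^\pm$. Hence $\rho_w(0)\ge|\cos\frac\pi2(2\alpha-1)|=|\sin\pi\alpha|$.
\end{proof}

Suppose that $\alpha$ is half an odd integer, as for the row scaling $|\theta|^{1/2}$. Then the loss tends to infinity for every choice of $o(r_*)$ rows. By Theorem~\ref{thm:limit}(i) and monotonicity, the exact algorithm with the $r$ rows nearest to the zero has bounded loss if and only if $\liminf r/\sqrt N>0$.

\subsection{The quadratic row scaling}

The experiment in \cite[\S7]{az} scales the rows by $(x-\frac12)^2$ on $[0,1]$. In our notation, $w=\theta^4$.

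\begin{proposition}
For $w=\theta^4$ and $a\ge1$, we have $c/a\le\rho_w(a)\le C/a$.
\end{proposition}

\begin{remark}
Thus $\mu_w(0)>1$, and $\mu_w(a)-1$ is of order $a^{-2}$. For small $\delta$, a limiting loss of $1+\delta$ takes $r$ of order $\delta^{-1/4}\sqrt N$ in case (i) of Theorem~\ref{thm:limit}, and of order $\delta^{-1/2}N/\log K$ in case (ii). The slow decay comes from the corner of $w$ at $\theta=\pm\pi$. These are worst-case statements. They do not describe the particular right-hand side used in \cite{az}.
\end{remark}

\begin{proof}
The variable $\xi=\ii(1+z)/(1-z)$ maps the disk to the upper half-plane, with $\Theta_a=\ee^{\ii a\xi}$ and $dm=d\xi/(\pi(1+\xi^2))$. On the boundary, $|\theta|=\pi-2\arctan|\xi|$.

Write $w=|1-z|^4v$. Then $1/v$ is a bounded Lipschitz function of $\xi$. Convolution with a band-limited kernel of width $1/a$ gives a function $g$ with $\|g-1/v\|_\infty\le C/a$ and $\Theta_ag\in H^\infty$. For $F$ as in \eqref{eq:rho}, the function $F/|1-z|^4=z^2F/(1-z)^4$ lies in $H^1$ and vanishes at $0$. Hence $\int\Theta_agF/|1-z|^4\,dm=0$, and the upper bound follows.

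For the lower bound, let $\varphi\ge0$ be smooth, nonzero and supported in $(1,2)$. Put $f(\xi)=\int\varphi(u)\ee^{\ii u\xi}du$ and $F=\pi(1+\xi^2)f(a\xi)$. Then $F\in H^\infty$, $F$ vanishes at $z=0$, and $\int|F|/w\,dm\le C/a$. We have $1/w=\pi^{-4}+8\pi^{-5}|\xi|+O(\xi^2+\xi^4)$, while
\[
 \int\ee^{\ii\xi}f(\xi)\,d\xi=0,\qquad
 \int\ee^{\ii\xi}f(\xi)|\xi|\,d\xi=-2\int\frac{\varphi(u)}{(1+u)^2}\,du\ne0 .
\]
Therefore $|\int\Theta_aF/w\,dm|\ge ca^{-2}-Ca^{-3}$. This proves the lower bound for large $a$, and monotonicity extends it to $a\ge1$.
\end{proof}

\section{A matrix $Z$ with polylogarithmic rank}\label{s:newz}

The lower bound is due to the choice of $Z$. The weighted problem itself has Toeplitz normal equations, for which fast methods are classical. One of these, the preconditioner of Chan and Ng \cite{cn}, fits into the AZ algorithm at the price of two more FFTs per product:
\begin{equation}\label{eq:newz}
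 \hat Z^*=(A^*W^{-2}A)\,A^*W .
\end{equation}
The following argument uses only standard tools. We include it to show how large the gap is.

\begin{proposition}
Suppose that $w$ is a polynomial in $\theta$ on each of finitely many arcs that cover the circle, and that $\min_\Gamma w\ge N^{-C}$. Let $\tilde A=WA$, let $x_*$ be the weighted least squares solution, and let $0<\varepsilon<1$. Then $\tilde A-\tilde A\hat Z^*\tilde A$ is within $\varepsilon$, in the Frobenius norm, of a matrix of rank $O(\log N\log(N/\varepsilon))$. The AZ algorithm for $(\tilde A,\hat Z)$, with an SVD truncated at $\varepsilon$ in step 1, returns $x$ with
\[
 \|b-Ax\|_w\le\opt(b)+\varepsilon\|x_*\| .
\]
\end{proposition}

\begin{proof}
The normal equations give $\hat Z^*(Wb-\tilde Ax_*)=0$. So the residual $(I-\tilde A\hat Z^*)(Wb-\tilde Ax_1)$ of step 1 has norm $\opt(b)$ at $x_1=x_*$. The residual bound follows from \cite[Lemmas 2.1 and 3.3]{az}, as in Lemma~\ref{lem:solvers}.

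For the rank, note that
\[
 \tilde A-\tilde A\hat Z^*\tilde A=W\Pi W^{-2}\cdot(I-\Pi)W^2A .
\]
The first factor has norm at most $N^C$. The second has entries $\langle wz^k,z^l\rangle$ with $0\le k<N\le l<M$. If the pieces of $w$ have degree less than $p$, then the $p$th cyclic difference of the samples of $w$ vanishes outside a set $B$ of $O(1)$ points. Hence
\[
 \langle wz^k,z^l\rangle=\big(1-\ee^{-2\pi\ii(l-k)/M}\big)^{-p}\sum_{\zeta\in B}c_\zeta\zeta^{k-l},\qquad|c_\zeta|\le C .
\]
Split the range of $k$ into the $O(\log N)$ intervals $[2^j-1,2^{j+1}-2]\cap[0,(N-1)/2]$ and their mirror images. For each interval, consider the concentric complex disk whose radius is the length of the interval. It stays at distance at least $1/2$ from $l+M\mathbb Z$, so the factor before the sum is analytic in $k$ and $O(M^p)$ there. Taking $n$ Taylor terms in $k$ gives an approximation of rank $O(n)$ on that interval, with entrywise error $O(M^p2^{-n})$. Choose $n$ of order $\log(N/\varepsilon)$.
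\end{proof}

\section{Concluding remarks}\label{s:end}

For a fixed positive continuous weight and worst-case data, setting rows aside begins to pay at rank $\sqrt N$ if step 1 is solved exactly. If step 1 is truncated at $\varepsilon$, it cannot pay before rank $N/\log(1/\varepsilon)$. For piecewise polynomial weights, the choice \eqref{eq:newz} attains the optimal residual, up to the truncation error, with polylogarithmic rank. The matrix $\hat Z$ can have a large norm, however, and we have not analyzed rounding errors.

Two ranges of $K$ are only partly covered. When $\log K$ is of order $\sqrt N$, our results locate the transition at $r\asymp\sqrt N$ but do not give the limit of the loss there. When $\log K=O(\log N)$, the lower bound holds but we have not proved a converse. The multivariate problem is also open.

\end{document}
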